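# The Price of Margin Maximization for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, $l_p$-regularized classifiers with the hinge, logistic or exponential loss approach a margin maximizing separator as the regularization vanishes. We study how much prediction accuracy this limit can lose. We assume centered Gaussian features, with arbitrary covariance, dimension and label distribution. For $p=2$ we prove that if any regularized solution, for any convex non-increasing loss, has misclassification error at most $\epsilon$, then the margin maximizer has error $O((\epsilon\log\frac1\epsilon)^{1/3})$, except with probability $O(e^{-\epsilon n})$. This rate is sharp. For every other $p\in[1,\infty)$ no bound tending to zero with $\epsilon$ exists, even without label noise. For $p=1$ a regularized solution can be perfect while the margin maximizer is nearly at chance. We also give an error bound for margin maximizers that holds in every norm, in terms of a local Gaussian width and the label noise.

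## 1 Introduction

Consider $n$ independent observations $(\mathbf x_i,y_i)$ with labels $\pm1$, and a finite dictionary of features $h(\mathbf x)$. A linear model $\beta$ has prediction error $R(\beta)=P(y\beta'h(\mathbf x)\le0)$. It is usually fitted by choosing a loss $C$, an exponent $1\le p<\infty$ and a parameter $\lambda>0$, and solving

$$\hat\beta(\lambda)=\arg\min_\beta\sum_iC(y_i\beta'h(\mathbf x_i))+\lambda\|\beta\|_p^p.\tag{1}$$

Rosset, Zhu and Hastie [11] showed that if the data is separable and $C$ decays quickly, the choice of loss ceases to matter as $\lambda\to0$. Every limit direction solves

$$\max_{\|\beta\|_p=1}\ \min_i\ y_i\beta'h(\mathbf x_i).\tag{2}$$

They closed by asking whether this common limit predicts well, or whether regularized models should be expected to beat it, as the boosting experiments of [4, 6] suggest. We answer a quantitative form of their question: *if some solution of (1) has error $\epsilon$, how large can the error of (2) be?*

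Throughout, $h(\mathbf x)$ is a centered Gaussian vector. We assume nothing about its covariance, its dimension, or the law of $y$ given $\mathbf x$. The answer has three parts.

* For $p=2$ the worst case has exact order $(\epsilon\log\frac1\epsilon)^{1/3}$ (theorems 3.1 and 4.1). The upper bound allows an oracle to choose both the convex non-increasing loss and $\lambda$ after seeing the sample.
* For every $p\ne2$ the worst case stays bounded away from zero, and for $p=1$ it reaches chance level (theorem 4.2).
* In every norm, the margin maximizer is accurate whenever some fixed model of small complexity fits most of the labels (theorem 2.1). Neither $\epsilon n$ adversarial labels nor the cost of separating them can add more than order $(\epsilon\log\frac1\epsilon)^{1/3}$ to this bound.

The closest earlier work is as follows. Chinot et al. [5] proved a cube root bound, up to logarithms, for the $l_1$ margin with adversarial labels. They require i.i.d. features, not necessarily Gaussian, and more features than observations. Stojanovic et al. [12] showed that this exponent is tight for noiseless isotropic Gaussian data, and left general covariances open. Exact asymptotics for dimension proportional to $n$ appear in [8, 9]. Zhou et al. [15] bound surrogate risks under Gaussian designs. Such bounds do not settle our question, because a heavily shrunk model can classify well while its surrogate risk is trivial [10]. The comparison of an interpolator with the best regularized model was studied for ridge regression in [16], where the ratio of risks can be unbounded.

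We borrow two ideas: repairing a good model by a small perturbation [5, 14], and treating the low-variance directions as an implicit ridge penalty [2, 7]. Those works assume that the features have enough spare capacity for this. Here the needed capacity is deduced from the behavior of the fitted models themselves.

Section 2 proves the bound for general norms, and section 3 the comparison for $p=2$. Section 4 contains applications and the lower bounds.

## 2 An error bound for every norm

Write $h(\mathbf x)=Ag$, with $g$ standard Gaussian and $A$ of full column rank. A model is then $\langle w,g\rangle$ with $w=A'\beta$. A norm on $\beta$ induces the norm $\|w\|=\min\{\|\beta\|:A'\beta=w\}$, and we solve (1) and (2) in terms of $w$. Euclidean length is denoted by $|\cdot|$. Two nonzero models disagree with probability $\angle(w,u)/\pi$, so

$$|R(w)-R(u)|\le\angle(w,u)/\pi\le R(w)+R(u).\tag{3}$$

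The symbols $\lesssim,\asymp,O(\cdot)$ hide absolute constants. Products and scalar functions of vectors act coordinatewise.

Fix a reference model $u$ with $|u|=1$. Let $Z$ have rows $z_i=y_ig_i$, and write

$$z_i=\sigma_i(t_iu+G_i),\qquad t_i=|\langle u,g_i\rangle|,\qquad\sigma_i=y_i\,\mathrm{sgn}\langle u,g_i\rangle .$$

The rows $G_i$ of the matrix $G$ are standard Gaussian in $u^\perp$ and independent of $t$. The labels enter only through $\sigma$. Let $\mathcal O=\{i:\sigma_i=-1\}$ be the set of points that $u$ misclassifies, and put

$$L(u)=\frac1n\sum_{i\in\mathcal O}t_i^2 .$$

With the Gaussian width $W(V)=E\sup_{v\in V}|\langle g,v\rangle|$, define the complexity

$$r_n(u)=\inf\{r>0:W(V_r)\le\sqrt n\,r^{3/2}\},\qquad V_r=\{v:\|v\|\le\|u\|,\ |v|\le r\}.$$

**Theorem 2.1** *There is an absolute constant $K$ with the following property. Fix any norm, a unit vector $u$ and $s\ge r_n(u)$. With probability at least $1-Ke^{-ns}$ over the Gaussian features, the following holds for all separable labelings with $L(u)\le s^3$. Every $\hat w$ whose margin $\min_i\langle z_i,\hat w\rangle/\|\hat w\|$ is at least half the maximum satisfies $\angle(\hat w,u)\le Ks$.*

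We use the standard Chernoff, symmetrization, contraction, bounded difference and VC inequalities [3], and the following facts.

**(F1)** Let $G$ be a standard Gaussian matrix, $V$ a symmetric set of Euclidean radius $\varrho$, and $U$ a set of unit vectors. With probability at least $1-e^{-x}$,
$$\Big|\sup_{v\in V}c'Gv-W(V)\Big|\lesssim\varrho\,(W(U)+\sqrt x)\quad\text{for all }c\in U.$$
This is [13, theorem 11.1.5] combined with Gaussian concentration.

**(F2)** If $G$ has $s$ rows and $\Lambda\succeq0$, then with probability at least $1-2e^{-x}$,
$$\|G\Lambda G'-(\mathrm{tr}\Lambda)I\|_{op}\lesssim\|\Lambda\|_F\sqrt{s+x}+\|\Lambda\|_{op}(s+x).$$
This is Bernstein's inequality with a union bound over a net of the sphere.

**(F3)** In $\mathbb R^n$, the monotone unit vectors have width $O(\sqrt{\log en})$ [1]. The $s$-sparse unit vectors have width $O(\sqrt{s\log(en/s)})$ [13].

**(F4)** For fixed $c\in\mathbb R$ and $\delta>0$, with probability at least $1-e^{-x}$,
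$$\#\{i:|t_i-c|\le2\delta\}\lesssim\sum_ie^{-(t_i-c)^2/2\delta^2}\lesssim n\delta+x .$$
For $r\in\{1,\frac12,\frac14,\dots\}$, the shell $I_r=\{i:r/8\le t_i\le r/4\}$ has size $\asymp nr$, except with probability $2e^{-\Omega(nr)}$. Both statements are Chernoff bounds.

**Proof of theorem 2.1** A separator far from $u$ can only exist if the norm ball that contains it is wide. But a wide ball lets us repair $u$ into a separator with a much larger margin. The next two lemmas make these steps precise.

**Lemma 2.2** *There is an absolute $c_0\in(0,1]$ such that the following holds. Let $r\le1$ be dyadic, and let $V\subset u^\perp$ be a fixed symmetric set of radius at most $2r$ with $W(V)\le c_0\sqrt n\,r^{3/2}$. Except with probability $O(e^{-\Omega(nr)})$, every $v\in V$ satisfies $\langle G_i,v\rangle+|v|<r/8$ for at least a tenth of the $i\in I_r$.*

**Proof** We may assume that $nr$ is large. Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[r/8,\infty)$, and be linear in between. For each $v$,
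$$E\chi(\langle G_i,v\rangle+|v|)\ge P(N(0,1)\le-1)>0.15 .$$
Condition on $t$. By symmetrization and contraction, the expected supremum over $V$ of the deviation of the average over $I_r$ from its mean is
$$\lesssim\frac{W(V)+r}{r\sqrt{|I_r|}}\lesssim c_0+(nr)^{-1/2}.$$
Take $c_0$ small and apply the bounded difference inequality. ∎

**Lemma 2.3** *There is an absolute $M\ge24$ such that the following holds. Let $r\le1$ and $\delta=24r/M$. Let $V\subset u^\perp$ be a fixed compact convex symmetric set of radius at most $2r$ with $W(V)\ge c_0\sqrt n\,r^{3/2}$. Except with probability $2e^{-n\delta}$, for every labeling with $L(u)\le\delta^3$ there is $v\in V$ with $\min_i\langle z_i,Mu+v\rangle\ge12r$.*

**Proof** The implied constants here do not depend on $M$. If no such $v$ exists, the minimax theorem gives $\alpha\ge0$ with $|\alpha|=1$ and
$$M\langle\sigma\alpha,t\rangle+\sup_{v\in V}(\sigma\alpha)'Gv<\tfrac12M\delta\|\alpha\|_1 .$$
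We have $\langle\sigma\alpha,t\rangle\ge\langle\alpha,t\rangle-2\delta\sqrt{n\delta}$. Splitting at $t_i=\delta$ and using (F4), we also have $\delta\|\alpha\|_1\le\langle\alpha,t\rangle+O(\delta\sqrt{n\delta})$. Hence

$$\tfrac12M\langle\alpha,t\rangle+\sup_{v\in V}(\sigma\alpha)'Gv\lesssim M\delta\sqrt{n\delta}=24r\sqrt{n\delta}.\tag{4}$$

Both terms on the left are non-negative. So $\sigma\alpha$ belongs to the set $U$ of unit vectors with $\sum_i|c_i|t_i/\delta\lesssim\sqrt{n\delta}$, which depends only on $t$. For $c\in U$,
$$|\langle c,g\rangle|\le\Big(\sum_i(|g_i|-t_i/\delta)_+^2\Big)^{1/2}+O(\sqrt{n\delta}),$$
where here $g$ is standard Gaussian in $\mathbb R^n$. Since $E(|g_i|-x)_+^2\le e^{-x^2/2}$, (F4) gives $W(U)\lesssim\sqrt{n\delta}$. By (F1), the supremum in (4) is at least $c_0r\sqrt{nr}-O(r\sqrt{n\delta})$. This contradicts (4) once $\delta/r=24/M$ is small enough. ∎

We return to the theorem, and may assume $ns\ge1$. Let $K_1$ be a large constant. For each dyadic $r\in[K_1s,1]$, consider the sets
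$$\{v\in u^\perp:\|v\|\le B,\ |v|\le2r\}.$$
Let $B_r\le\infty$ be the largest $B$ for which the width is at most $c_0\sqrt n\,r^{3/2}$, and let $V^r$ be the corresponding set. Lemma 2.2 applies to $V^r$. If $B_r<\infty$, lemma 2.3 applies too, by continuity of the width in $B$. The failure probabilities sum to $O(e^{-ns})$. Also $|\mathcal O|\le\#\{t_i\le s\}+nL(u)/s^2\lesssim ns$, so $|\mathcal O|<|I_r|/10$.

Write $\hat w=au+v$ with $v\perp u$, and let $\gamma=\min_i\langle z_i,\hat w\rangle$. Scale $\hat w$ so that $\max(|\hat w|,\gamma)=1$. Choose the dyadic $r$ with
$$r\le\min\{1,\max(\angle(\hat w,u),\gamma)\}<2r .$$
Then $|v|,\gamma\le2r$. It suffices to rule out $r\ge K_1s$.

For $i\in I_r\setminus\mathcal O$ we have
$$\langle G_i,v\rangle+|v|\ge\gamma+|v|-at_i\ge r/8 .$$
The last inequality is clear if $\gamma+|v|\ge r/2$. Otherwise $|\hat w|=1$ and $a<0$, and it follows from $|a|+|v|\ge1$. By lemma 2.2, $v\notin V^r$. Therefore $B_r<\|v\|\le\|\hat w\|+\|u\|$.

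Lemma 2.3 now provides a separator with normalized margin at least $12r/(M\|u\|+B_r)$. Since $\hat w$ attains half the maximum and $\gamma\le2r$, we get $\|\hat w\|\le(M\|u\|+B_r)/3$. Thus $B_r\lesssim\|u\|$. As $W(V_r)/r$ is non-increasing,
$$c_0\sqrt n\,r^{3/2}=W(V^r)\lesssim W(V_r)\le\frac rsW(V_s)\le r\sqrt{ns}.$$
So $r\lesssim s$ with a constant independent of $K_1$, a contradiction for large $K_1$. ∎

## 3 Comparison with the regularized solutions for $p=2$

**Theorem 3.1** *There is an absolute constant $K$ with the following property. Let the features be centered Gaussian, $p=2$ and $0<\epsilon\le\frac12$. With probability at least $1-Ke^{-\epsilon n}$: if the sample is separable, and $R(\hat\beta(\lambda))\le\epsilon$ for some convex non-increasing $C:\mathbb R\to\mathbb R$ and some $\lambda>0$, then the solution of (2) has error at most*
$$K\big(\epsilon\log(1/\epsilon)\big)^{1/3}.$$

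Theorem 2.1 does not imply this, since a regularized model can be accurate although every accurate model has large complexity. We show that in this case the regularized solution nearly satisfies the optimality conditions of (2), whatever its loss.

**Proof** We may assume that $\epsilon$ is below a small absolute constant and that $\epsilon n\ge1$. Fix a non-random unit vector $u$ with $R(u)\le\epsilon$. If there is none, there is nothing to prove.

Choose coordinates in which $\|w\|^2=w'\Sigma^{-1}w$, where $\Sigma$ is diagonal with entries $\mu_1\ge\mu_2\ge\dots>0$. Set $\mu_j=0$ beyond the dimension. Let $w$ be the accurate regularized solution, scaled to $|w|=1$. By (3), $|w-u|\le2\pi\epsilon$. Stationarity in (1) and convexity of $C$ give weights $a$ with

$$w=\Sigma Z'a,\qquad a\ge0,\qquad(Zw)_i<(Zw)_l\ \Rightarrow\ a_i\ge a_l.\tag{5}$$

We use nothing else about $C$ or $\lambda$.

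Put
$$\omega=(\epsilon\log(1/\epsilon))^{1/3},\qquad k=\lceil n\omega^2\rceil,\qquad k_0=\lceil K_0n\rceil,$$
where the constant $K_0$ is fixed in lemma 3.2. For $j\in\{k,k_0\}$, the *head* $H$ is spanned by the first $j$ coordinates and the *tail* $T$ by the rest. Subscripts $H,T$ denote projections. Define
$$\tau_j=\sum_{i>j}\mu_i,\qquad F_j^2=\sum_i\min(\mu_i,\mu_j)^2\ge j\mu_j^2,\qquad E_j=Z_T\Sigma_TZ_T'-\tau_jI .$$
For $x\in(0,1]$, let $I_x$ be the shell $I_r$ with $r\le x<2r$. On it, $x/16\le t_i\le x/4$.

The following events hold except with probability $O(e^{-\epsilon n})$. In (E1)–(E3), $H$ is the head for $j=k$.

* **(E1)** $|\mathcal O|\lesssim\epsilon n$ and $L(u)\lesssim\omega^3$. The rows of $Z_H$ indexed by $\mathcal O$ form a matrix of norm $O(\sqrt n\,\omega)$. This follows from Chernoff's bound and (F1), applied to all $O(\epsilon n)$-sparse unit vectors.
* **(E2)** For all $x\in[\omega,1]$, we have $\#\{t_i\le2x\}\lesssim nx$ and $|I_x|\gtrsim nx$. For every $v\in H\cap u^\perp$, at least a quarter of $I_x$ satisfies $\langle G_i,v\rangle\ge|v|/2$. This follows from (F4) and the VC inequality on dyadic scales, since $P(N(0,1)\ge\frac12)>0.3$ and $k/|I_x|\lesssim\omega$.
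* **(E3)** $|(G'c)_H|\lesssim\sqrt k\,|c|$ whenever $c_i$ is a monotone function of $t_i$. This follows from (F1) and (F3), since $k\ge n^{1/3}$.
* **(E4)** For both values of $j$, we have $|Zv|\lesssim\sqrt n|v|$ on $H+\mathbb Ru$, and
$$\|Z_T\Sigma_T\|_{op}\lesssim F_j\sqrt{n/j},\qquad\|E_j\|_{op}\lesssim F_jn/\sqrt j .$$
For $k\le s\le n$, all $s\times s$ principal submatrices of $E_k$ have norm $O(F_ks\log(en/s)/\sqrt k)$. This follows from (F1), (F2) and a union bound.

The first lemma turns the accuracy of $w$ into information about the spectrum.

**Lemma 3.2** *Except with probability $O(e^{-\epsilon n})$, all such pairs $(w,a)$ satisfy, for $j\in\{k,k_0\}$,*
$$F_j|a|\lesssim\epsilon,\qquad|w_H-u|\lesssim\epsilon\sqrt{n/j},\qquad Zw=\sigma t+\tau_ja+e\ \text{ with }\ |e|\lesssim\epsilon n/\sqrt j .$$

**Proof** The last two claims follow from the first by (E4), because $w_T=\Sigma_TZ_T'a$ and $e=Z(w_H-u)+E_ja$.

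For the first, let $\Sigma_j=\mathrm{diag}(\min(\mu_i,\mu_j))$. Let $\Pi$ project onto the orthogonal complement of $\Sigma_ju$ and $\Sigma_j\Sigma^{-1}u$. Applying the contraction $\Pi\Sigma_j\Sigma^{-1}$ to $w-u$ gives
$$|\Pi\Sigma_jG'(\sigma a)|\le2\pi\epsilon .$$
The image of the unit ball under $\Sigma_j\Pi$ lies in $u^\perp$. Its radius is at most $F_j/\sqrt j$, and its width is $\gtrsim(F_j^2-2\mu_j^2)^{1/2}\gtrsim F_j$. By (F1), it is enough to place $\sigma a/|a|$ in a set $U$, depending only on $t$, for which $W(U)/\sqrt j$ is below a small constant. For $j=k_0$ and $K_0$ large, the whole sphere will do.

For $j=k$ we use the result for $k_0$. Let $x=\sigma t+e$, where now $|e|\lesssim\epsilon\sqrt n$. By (5), $x_i<x_l$ implies $a_i\ge a_l$. Rescale $a$ to unit length, and put $\delta=\epsilon^{2/3}$ and $N=n\delta\ge n^{1/3}$.

Each level set $S_\eta=\{i:a_i>\eta\}$ lies between $\{x_i<c\}$ and $\{x_i\le c\}$ for some $c=c_\eta$. Outside $\mathcal O$, it therefore differs from $\{t_i\le c\}$ on a set $J$ with
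$$\sum_{i\in J}(t_i-c)^2\le|e|^2\lesssim N\delta^2 .$$
Up to a factor 4, this bound persists when $c$ is replaced by the nearest $t_l$. Apply (F4) conditionally on each $t_l$, with a union bound over $l$. Summing over all possible $J$ gives
$$\sum_Je^{|J|}\le e^{O(N)}\sum_l\prod_i\big(1+e^{1-(t_i-t_l)^2/2\delta^2}\big)\le e^{O(N)}.$$
There are also at most $e^{O(N)}$ sets of size $O(\epsilon n)$. So $J\cup\mathcal O$ belongs to a family, determined by $t$, of $e^{O(N)}$ sets of size $O(N)$. For a standard Gaussian $g\in\mathbb R^n$, let $X$ be the largest length of its restriction to a set of this family. Then $EX\lesssim\sqrt N$.

With $\eta_0=N^{-1/2}$, decompose
$$\sigma a=\sigma(a-\eta_0)_++\int_0^{\eta_0}\big(\sigma\mathbf 1_{S_\eta}-\mathbf 1_{\{t\le c_\eta\}}\big)d\eta+\int_0^{\eta_0}\mathbf 1_{\{t\le c_\eta\}}\,d\eta .$$
The first term has length at most 1. Since $|S_{\eta_0}|\le N$, it is supported on a set of the family together with the indices of the $O(N)$ smallest $t_i$. The second term has length $O(\eta_0\sqrt N)=O(1)$, and its inner product with $g$ is $O(X)$. The third term therefore has length $O(1)$, and it is monotone in $t$. By (F3), the set $U$ of all vectors arising in this way has $W(U)\lesssim\sqrt N$. Since $N/k\le\log^{-2/3}(1/\epsilon)$ is small, the lemma follows. ∎

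From now on $j=k$, and we drop this index. Since $\epsilon/\omega\le\omega^2$, we have $|w_H-u|\le K_1\omega^2$ for an absolute constant $K_1$. Let $u_0$ minimize $\|\cdot\|$ over $\{v\in H:|v-u|\le K_1\omega^2\}$. This vector is not random. With $K_2$ a large constant, we distinguish two cases.

**a.** $\tau\|u_0\|^2\le K_2n\omega^3$.

Take $u_0/|u_0|$ as the reference model in theorem 2.1. Splitting into head and tail gives $W(V_r)\le r\sqrt k+2\|u_0\|\sqrt\tau$, so its complexity is $O(\omega)$. By (E1) and (E4), $L(u_0/|u_0|)\lesssim\omega^3$. The margin maximizer is thus within angle $O(\omega)$ of $u_0$, and hence of $u$. Now use (3).

**b.** $\tau\|u_0\|^2>K_2n\omega^3$.

Implied constants in this case do not depend on $K_2$. Put
$$b=\tau a,\qquad f=Zw_H,\qquad D=\tfrac\tau n\Sigma_H^{-1},\qquad\rho=w_H'Dw_H>K_2\omega^3 .$$
By (5), $Dw_H=Z_H'b/n$. So $n\rho=\langle b,f\rangle\lesssim\tau|a|\sqrt n$, and lemma 3.2 gives

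$$F/\tau\lesssim\epsilon/(\sqrt n\,\rho).\tag{6}$$

Write $Zw=x+b$. By lemma 3.2, (E4) and (E1),

$$|x-\sigma t|+|f-\sigma t|\lesssim\sqrt n\,\omega^2,\qquad|x-t|+|f-t|\lesssim\sqrt n\,\omega^{3/2}.\tag{7}$$

If $x_i\le x_l$, then (5) forces $0\le b_i-b_l\le x_l-x_i$. Hence $b=\psi(x)$ for a non-negative, non-increasing, 1-Lipschitz function $\psi$ on $\mathbb R$. The next two lemmas replace $\psi$ by a hinge. For a positive number $\theta$ we write $\bar\theta=\min(\theta,1)$.

**Lemma 3.3** *There is $\theta>0$ such that $b_0=(\theta-f)_+$ satisfies $\langle b_0,f\rangle=n\rho$. Moreover*
$$\rho\asymp\theta\bar\theta^2,\qquad\psi(0)\lesssim\theta,\qquad|b_0|\lesssim\theta\sqrt{n\bar\theta},$$
*and $b_0$ has $O(n\bar\theta)$ nonzero entries.*

**Proof** Let $\chi\ge0$ be any non-increasing 1-Lipschitz function with $\ell=\chi(0)\ge K_3\omega$, where $K_3$ is a large constant. Let $\tilde x$ be $x$ or $f$, and let $c=\chi(\tilde x)$. We claim that

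$$\langle c,f\rangle\gtrsim n\ell\bar\ell^2.\tag{8}$$

By (7), at least half of $I_{\bar\ell}$ has $\tilde x_i\le\bar\ell/2$, and so $c_i\ge\ell/2$. Thus $P:=\langle c,t\rangle\gtrsim n\ell\bar\ell^2$. Next, $c_i\le\min(c_i,\ell)+|\tilde x_i-t_i|$, and
$$\sum_i\min(c_i,\ell)^2\le\ell^2\,\#\{t_i\le\bar\ell\}+(\ell/\bar\ell)P\lesssim(\ell/\bar\ell)P .$$
By (7) and Cauchy–Schwarz, $|\langle c,f-t\rangle|\lesssim(\omega/\bar\ell)^{3/2}P$. This is at most $P/2$, which proves (8).

For $\theta\ge\omega$, (E2) and (7) show that $O(n\bar\theta)$ indices have $f_i<\theta$. They also give $|(\theta-f)_+|\lesssim\theta\sqrt{n\bar\theta}$. Consequently $\langle(\theta-f)_+,f\rangle\lesssim n\theta\bar\theta^2$, where for $\theta>1$ we use $\|f\|_1\lesssim n$. By (8), this continuous function of $\theta$ is $\asymp n\theta\bar\theta^2$ on $[K_3\omega,\infty)$. For large $K_2$ it takes the value $n\rho$ there. Finally, either $\psi(0)<K_3\omega\le\theta$, or (8) with $\chi=\psi$ gives $\psi(0)\lesssim\theta$. ∎

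By taking $K_2$ large and then $\epsilon$ small, we can make $\omega/\bar\theta$ smaller than any given constant.

**Lemma 3.4** *The vector $\Xi=Z_H'(b-b_0)/n$ is orthogonal to $w_H$, and $|\Xi|\lesssim\omega\bar\theta$.*

**Proof** Orthogonality is the identity $\langle b-b_0,f\rangle=0$. The function $\phi=\psi-(\theta-\cdot)_+$ is 1-Lipschitz. By (7), $b-b_0$ is within $O(\sqrt n\omega^2)$ of $\phi(\sigma t)$.

We have $|\phi(0)|\lesssim\bar\theta$. For $\theta\le1$ this is lemma 3.3. For $\theta>1$ it follows from
$$0=\langle b-b_0,f\rangle=\phi(0)\sum_if_i+O(n),\qquad\sum_if_i\gtrsim n .$$
So $\phi(t)$ is a difference of two vectors, monotone in $t$, each of length $O(\sqrt n\bar\theta)$. These are $\psi(t)$ and $(\theta-t)_+$, with $\theta$ subtracted from both when $\theta>1$. By (E3), $|(G'\phi(t))_H|\lesssim n\omega\bar\theta$.

The vector $\sigma\phi(\sigma t)-\phi(t)$ is supported on $\mathcal O$ and has length $O(\sqrt n\omega^{3/2})$. By (E1), it contributes $O(\omega^{5/2})$ to $\Xi$. Using $z_i=\sigma_i(t_iu+G_i)$, we conclude that $\Xi$ is within $O(\omega\bar\theta)$ of a multiple of $u_H$. Since $\langle\Xi,w_H\rangle=0$ and $\langle u_H,w_H\rangle\ge\frac12$, that multiple is also $O(\omega\bar\theta)$. ∎

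Now scale the margin maximizer $\hat w$ so that $\min_i\langle z_i,\hat w\rangle=\theta$. Its optimality conditions say that $\hat w=\Sigma Z'\hat b/\tau$, where $\hat b\ge0$ is supported on the points of margin $\theta$. With $\hat e=E\hat b/\tau$ we have $Z\hat w=Z\hat w_H+\hat b+\hat e$, and so

$$D\hat w_H=Z_H'\hat b/n,\qquad\hat b=(\theta-Z\hat w_H-\hat e)_+ .\tag{9}$$

Let $s=\lceil n\bar\theta\rceil$ and $[c]=|c|+\|c\|_1/\sqrt s$. If we sort a vector $c$ by magnitude and cut it into blocks of $s$ entries, the lengths of the blocks sum to at most $[c]$. So (E4) and (6) give, for all $c,\tilde c$,

$$|c'E\tilde c|/\tau\le\eta\,[c]\,[\tilde c],\qquad\eta\lesssim\frac{\epsilon\bar\theta\log(1/\epsilon)}{\omega\rho}\lesssim\frac{\omega^2}{\theta\bar\theta}.\tag{10}$$

In particular, $\eta$ is as small as we like.

**Lemma 3.5** *$[\hat b]\lesssim\theta\sqrt s$ and $|\hat w_T|\lesssim\omega$.*

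**Proof** Let
$$Q=\theta\|\hat b\|_1=\langle\hat b,Z\hat w\rangle=n\,\hat w_H'D\hat w_H+\tau\|\hat w_T\|^2 ,$$
and note that $\tau\|\hat w_T\|^2=|\hat b|^2+\langle\hat b,\hat e\rangle$. We have $\langle\hat b,f\rangle=n\,\hat w_H'Dw_H\le\sqrt{n\rho Q}$ and $\theta\le f+b_0$. Therefore
$$Q\le\sqrt{n\rho Q}+|\hat b||b_0|,\qquad|\hat b|^2\le Q+\eta[\hat b]^2 .$$
Put $X=|\hat b|/(\theta\sqrt s)$ and $Y=Q/(\theta^2s)$, so that $[\hat b]=(X+Y)\theta\sqrt s$. By lemma 3.3, the two inequalities give $Y\lesssim1+X$ and $X^2\le Y+\eta(X+Y)^2$. As $\eta$ is small, $X,Y\lesssim1$.

If $\theta\le1$, then (6) gives $|\hat w_T|^2\le\mu_k\|\hat w_T\|^2\le FQ/(\tau\sqrt k)\lesssim\epsilon/\omega\le\omega^2$. If $\theta>1$, then (E4) and (6) give $|\hat w_T|\lesssim F|\hat b|/(\tau\omega)\lesssim\epsilon/\omega\le\omega$. ∎

**Proof of case b.** Write $\Delta=\hat w_H-w_H=\kappa w_H+v$, with $v\in H\cap u^\perp$. Let $r=Z\Delta+\hat e$, so that $\hat b=(\theta-f-r)_+$. The numbers $q_i=r_i(b_0-\hat b)_i$ satisfy $q_i\ge(b_0-\hat b)_i^2$. By (9) and lemma 3.4,
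$$\sum_iq_i=\langle\hat e,b_0-\hat b\rangle-n\Delta'D\Delta-n\langle\Xi,v\rangle .$$
We bound the first term by (10). If $\theta\le1$, it is $O(\eta\theta^2s)=O(n\theta\omega^2)$. If $\theta>1$, then $s=n$ and it is $O(\sqrt n\omega^2|b_0-\hat b|)\le\frac12\sum_iq_i+O(n\omega^4)$. In both cases,

$$\sum_iq_i\lesssim n\bar\theta\,\omega\,(\omega+|v|).\tag{11}$$

For a lower bound we use the shell $I=I_{\bar\theta}$. By (10), the restriction of $\hat e$ to $I$ has length $O(\eta\theta\sqrt s)=O(\omega\sqrt s)$. Together with (7) and (E1), this shows that 95% of the $i\in I$ satisfy
$$i\notin\mathcal O,\qquad|\hat e_i|\lesssim\omega,\qquad\bar\theta/32\le f_i\le\theta/2 .$$
For these indices, $r_i=\kappa f_i+\langle G_i,v\rangle+\hat e_i$ and $q_i\ge|r_i|\min(|r_i|,\theta/2)$.

Let $\zeta=|\kappa|\bar\theta+|v|$. Apply (E2) to $v$ or $-v$, according to the sign of $\kappa$. It shows that a fifth of $I$ also has $|r_i|\ge\zeta/32-O(\omega)$. So either $\zeta\lesssim\omega$, or (11) gives $\zeta\min(\zeta,\theta)\lesssim\omega\zeta$. Since $\theta/\omega$ is large, $\zeta\lesssim\omega$ in either event.

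Thus $|v|\lesssim\omega$ and $|\kappa|\le\frac12$. The vector $\hat w=(1+\kappa)w_H+v+\hat w_T$ is therefore within angle $O(\omega)$ of $u$, and (3) completes the proof. ∎

## 4 Examples

**Boosting and logistic regression**

Suppose there are $d$ features, and $u$ corresponds to coefficients $\beta$ with $\mathrm{Var}(\beta'h)=1$. With $1/p+1/q=1$, we have $W(V_r)\le\min(r\sqrt d,\ \|\beta\|_pE\|h\|_q)$. Hence
$$r_n(u)\le\min\Big\{\frac dn,\ \Big(\frac{\|\beta\|_p^2(E\|h\|_q)^2}{n}\Big)^{1/3}\Big\}.$$
If $R(u)\le\epsilon\le\frac12$, theorem 2.1 and the bound on $L(u)$ in (E1) give, except with probability $O(e^{-\epsilon n})$,
$$R(\hat w)\lesssim r_n(u)+(\epsilon\log(1/\epsilon))^{1/3}$$
on separable samples. For the $l_1$ margin with features of variance at most one, $r_n(u)^3\le2\|\beta\|_1^2\log(2d)/n$. So the Gaussian rate of [5] holds for arbitrary correlations and any number of features.

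If the labels follow a logistic model in the direction $u$ with slope $\kappa>0$, then $R(u)\asymp\min(1,1/\kappa)$ and $EL(u)\lesssim R(u)^3$. By Markov's inequality and theorem 2.1, with probability $0.99$ separability implies $R(\hat w)\lesssim R(u)+r_n(u)+1/n$. Here the noise costs only a constant factor, in any norm.

**The cube root is sharp**

**Theorem 4.1** *For every sufficiently small $\epsilon$ there are Gaussian problems, indexed by $n$, such that with probability tending to one the sample is separable, some $l_2$-regularized logistic regression solution has error at most $\epsilon$, and every separator has error $\gtrsim(\epsilon\log(1/\epsilon))^{1/3}$.*

**Proof** Let $h=(g_0,g_1/n,\dots,g_d/n)$ with independent standard Gaussian $g_j$, and let $u$ be the direction of $g_0$. Let $y=\mathrm{sgn}\,g_0$, except that the label is reversed when $|g_0|$ exceeds its upper $\epsilon/2$ quantile. With $\omega$ as before, $L(u)\asymp\omega^3$ with probability tending to one.

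Choose $r\asymp\omega$ so that $L(u)\le(24r/M)^3$, and let $d=\lceil nr\rceil$. Lemma 2.3, applied to the Euclidean ball of radius $2r$ in $u^\perp$, shows that the sample is separable. As $\lambda\to\infty$, the direction of $\hat\beta(\lambda)$ tends to that of $\sum_iy_ih(\mathbf x_i)$. The error of this direction tends to $\epsilon/2$ as $n\to\infty$.

Let $au+v$, with $v\perp u$, be a separator. If $a\le0$, its angle to $u$ is at least $\pi/2$. Otherwise $|\langle G_i,v\rangle|>at_i$ on $\mathcal O$. The set $\mathcal O$ is independent of $G$ and has at most $d$ elements, so the corresponding rows of $G$ have norm $O(\sqrt d)$. Hence $a\sqrt{nL(u)}\lesssim\sqrt d\,|v|$, that is, $|v|/a\gtrsim\omega$. Now use (3). ∎

**Non-examples: every other $l_p$ penalty**

**Theorem 4.2** *Let $p\in[1,\infty)$, $p\ne2$, and let $C$ be the logistic or exponential loss. There are $c_p>0$ and Gaussian problems, indexed by $n$, in which $y$ is the sign of one feature and the following hold. First, $\inf_\lambda R(\hat\beta(\lambda))\to0$ in probability. Second, with probability tending to one, every solution of (2) has error at least $c_p$. For $p=1$ we can take any $c_1<\frac12$, and the regularized error is exactly zero with probability tending to one.*

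**Proof** Let $x_1,x_2,\xi_1,\dots,\xi_d$ be independent standard Gaussians, $y=\mathrm{sgn}\,x_1$ and $m=E|x_1|$. The features will be linear combinations of these variables. For weights $a\ge0$ with $\sum_ia_i=n$, put
$$A_l=\frac1n\sum_ia_iy_ix_{il},\qquad\nu=\frac{|a|}{\sqrt n}\ge1,\qquad\bar h(a)=\frac1n\sum_ia_iy_ih(\mathbf x_i).$$
Let $a$ minimize $\|\bar h(a)\|_q$. By the minimax theorem, every solution $\beta$ of (2) maximizes $\beta'\bar h(a)$ over the $l_p$ ball. Its smallest margin $\gamma$ is attained throughout the support of $a$. Let $w_1,w_2$ be the coefficients of $x_1,x_2$ in $\beta'h$.

In both constructions we first let $d\to\infty$ with $n$ fixed. We will check that the part of the model involving the $\xi_j$ has variance $o(1)$ at a test point, and adds $\tau a_i+o(1)$ to the $i$th training margin, for some $\tau\ge0$. Then
$$\tau a_i=\big(\gamma-y_i(w_1x_{i1}+w_2x_{i2})\big)_++o(1).$$
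We choose $d=d(n)$ so large that all these errors are below $1/n$ with probability tending to one.

We will also check that $(A_1,A_2,\nu,w_1,w_2,\tau,\gamma)$ is bounded and $\gamma$ is bounded away from zero. Restrict to events, of probability tending to one, on which the uniform law of large numbers holds for the bounded range of $(\gamma,w_1,w_2)$. Along any sequence of samples in these events, every limit point has $\tau>0$ and satisfies

$$E\,a=1,\quad A_1=E\,a|x_1|,\quad A_2=E\,ayx_2,\quad\nu^2=E\,a^2,\qquad a=\frac{(\gamma-w_1|x_1|-w_2yx_2)_+}{\tau}.\tag{12}$$

**a.** $1<p<\infty$. Let $J(x)=\mathrm{sgn}(x)|x|^{q-1}$ and $\Phi(s)=EJ(1+s\xi)>0$, with $\xi$ standard Gaussian. For $s>0$,
$$\Phi'(s)=(q-1)\,E\big[\xi\,(|1+s\xi|^{q-2}-|1-s\xi|^{q-2});\ \xi>0\big].$$
This has the sign of $q-2$, so $\Phi$ is strictly monotone because $p\ne2$. With $B=\Phi(1/m)$, take the features
$$x_1/d,\qquad x_1-Bx_2,\qquad d^{-1/q}(x_1+x_2+\sqrt n\,\xi_j)\quad(j\le d).$$
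Up to scale, $\beta=J(\bar h(a))$. For fixed $a$, the variables $n^{-1/2}\sum_ia_iy_i\xi_{ij}$ are independent $N(0,\nu^2)$. We apply the law of large numbers in $j$, uniformly over the compact set of weights. It shows that the $\xi$ part has test variance $O(1/d)$ for fixed $n$. It also gives the stated training contribution, with $\tau=E[\xi J(A_1+A_2+\nu\xi)]/\nu$. Up to $o(1)$,
$$w_1=\Psi+J(A_1-BA_2),\qquad w_2=\Psi-BJ(A_1-BA_2),\qquad\Psi=EJ(A_1+A_2+\nu\xi).$$
The margin $\gamma=\|\bar h(a)\|_q^q$ lies between $\nu^qE|\xi|^q-o(1)$ and $\|\bar h(\mathbf 1)\|_q^q$. This bounds $\nu$, and with it all the other quantities. If $A_2=0<A_1$, the formulas reduce to

$$w_1>0,\qquad w_2=A_1^{q-1}\big(\Phi(\nu/A_1)-\Phi(1/m)\big).\tag{13}$$

As $\lambda\to\infty$, the direction of $\hat\beta(\lambda)$ tends to that of $J(\bar h(\mathbf 1))$. For these uniform weights $(A_1,A_2,\nu)\to(m,0,1)$. By (13), $w_2\to0$ and the error vanishes.

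Suppose the error of a margin maximizer also tended to zero along some sequence of samples in our events. Then a limit point has $w_2=0$. By (12), $A_2=0<A_1$, and so $w_1>0$ by (13). The function $a$ in (12) is thus a non-constant, non-increasing function of $|x_1|$. This gives $\nu>1$ and $A_1\le m$, so (13) yields $w_2\ne0$. The contradiction proves that a constant $c_p>0$ exists.

**b.** $p=1$. Fix a small $\delta>0$, let $\kappa=m-2\delta$, and take the features
$$x_1,\qquad\delta x_1+\delta^{3/4}x_2+\kappa\sqrt{n/(2\log d)}\ \xi_j\quad(j\le d).$$
As $d\to\infty$, the vectors $\zeta_j=(y_i\xi_{ij})_{i\le n}/\sqrt{2\log d}$ have length at most $1+o(1)$ and approximate every unit vector. Uniformly in $a$, therefore,
$$\|\bar h(a)\|_\infty=\max\{A_1,\ |\delta A_1+\delta^{3/4}A_2|+\kappa\nu\}+o(1).$$
Near $a=\mathbf 1$, only the feature $x_1$ attains this maximum. Take $\lambda$ just below the value at which the solution of (1) becomes zero. Its weights $-C'$ are then nearly uniform, so its optimality conditions make it a positive multiple of $x_1$. Its error is zero.

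For a margin maximizer with $\|\beta\|_1=1$, we have $\kappa\nu-o(1)\le\gamma\le m+o(1)$. Hence $|a-\mathbf 1|^2/n=\nu^2-1=O(\delta)$. This gives $A_1=m+O(\sqrt\delta)$ and $A_2=O(\sqrt\delta)$, so $\delta A_1+\delta^{3/4}A_2\gtrsim\delta$. It follows that $\beta\ge0$, and that every noisy feature in use has $\zeta_j=a/|a|+o(1)$. The $\xi$ part has test variance at most $n/\log d$. If $\beta_0$ is the coefficient of the feature $x_1$, then
$$w_1=\beta_0+\delta(1-\beta_0),\qquad w_2=\delta^{3/4}(1-\beta_0),\qquad\tau=(1-\beta_0)\kappa/\nu\le1 .$$

In (12), the function $a$ is non-increasing in $|x_1|$. Since $\gamma\ge\kappa>\frac12$, its slope is at most $-w_1$ on $\{|x_1|\le\frac12,\ yx_2\le0\}$. Therefore $m-A_1=-\mathrm{Cov}(a,|x_1|)\gtrsim w_1$. If $\beta_0>0$, then $A_1=\gamma\ge m-2\delta$, so $w_1\lesssim\delta$. If $\beta_0=0$, then $w_1=\delta$. In both cases $w_2\gtrsim\delta^{3/4}$, and the limiting error is at least $\frac12-O(\delta^{1/4})$. ∎

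## 5 Discussion

Should regularized models be expected to beat margin maximizing ones? For Gaussian features, the worst-case gap is decided by the penalty. With the $l_2$ penalty, regularization can improve the error from order $(\epsilon\log\frac1\epsilon)^{1/3}$ to $\epsilon$, and no convex non-increasing loss gains more. In particular, if some regularized solution has vanishing error along a sequence of separable problems, so does the hard margin support vector machine. For any other finite $p$, that implication is false.

The unfavorable experiments cited in [11] concern $l_1$ margins, where we find the largest possible gap. Our results are consistent with those experiments but do not explain them, since tree dictionaries are far from Gaussian. The examples of theorem 4.2 are also worst cases. They use very many features, and for $p>1$ they rely on an exact cancellation. By theorem 2.1, such failures require every accurate model to have large complexity.

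Our proofs use Gaussianity both to repair a separator and to make the loss drop out in lemma 3.4. We do not know which other feature distributions admit the same conclusions. Models with an intercept and the multi-class margins of [11] are also not covered.

## References

[1] Amelunxen, D., Lotz, M., McCoy, M. & Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

[2] Bartlett, P., Long, P., Lugosi, G. & Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.

[3] Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Breiman, L. (1999). Prediction games and arcing algorithms. *Neural Computation* 11.

[5] Chinot, G., Kuchelmeister, F., Löffler, M. & van de Geer, S. (2021). AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083.

[6] Grove, A. & Schuurmans, D. (1998). Boosting in the limit: maximizing the margin of learned ensembles. *AAAI*.

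[7] Koehler, F., Zhou, L., Sutherland, D. & Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.

[8] Liang, T. & Sur, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-$l_1$-norm interpolated classifiers. *Annals of Statistics* 50.

[9] Montanari, A., Ruan, F., Sohn, Y. & Yan, J. (2019). The generalization error of max-margin linear classifiers. arXiv:1911.01544.

[10] Muthukumar, V., Narang, A., Subramanian, V., Belkin, M., Hsu, D. & Sahai, A. (2021). Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR* 22.

[11] Rosset, S., Zhu, J. & Hastie, T. (2003). Margin maximizing loss functions. *NIPS*.

[12] Stojanovic, S., Donhauser, K. & Yang, F. (2022). Tight bounds for maximum $l_1$-margin classifiers. arXiv:2212.03783.

[13] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

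[14] Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics* 10.

[15] Zhou, L., Koehler, F., Sur, P., Sutherland, D. & Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*.

[16] Zhou, L., Simon, J., Vardi, G. & Srebro, N. (2024). An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR*.
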